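\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of the Quantitative Functional Central Limit Theorem for Shallow Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the quantitative functional central limit theorem of Cammarota, Marinucci, Salvi and Vigogna for Gaussian networks with one hidden layer. It covers every square-integrable activation and gives a slightly stronger inequality, with explicit constants that do not depend on the input dimension. The argument rests on one-dimensional Gaussian integration by parts, used once to compare the network with its limit and once to bound the fourth moment of a Hermite polynomial. It requires no Malliavin calculus, Stein equation, diagram formula or hypercontractivity theorem.

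\begin{itemize}
\item Keywords and Phrases: Quantitative Functional Central Limit Theorems, Neural Networks, Gaussian Interpolation, Hermite Polynomials

\item AMS Classification: 60F17, 68T07, 60G60
\end{itemize}
\end{abstract}

\section{Introduction and background}

The object of this paper is the random field
\[
F(x)=\frac{1}{\sqrt n}\sum_{j=1}^{n}V_j\,\sigma(W_jx),\qquad x\in\Sph,
\]
which is the output of a neural network with $n$ hidden neurons at initialization. The numbers $V_j$ and the entries of the row vectors $W_j\in\mathbb{R}^{1\times d}$ are independent standard Gaussian variables, and $\sigma:\mathbb{R}\to\mathbb{R}$ is the activation function. We want to compare $F$ with the centred Gaussian field $Z$ that has the same covariance,
\[
S(x,y):=\E[\sigma(W_1x)\sigma(W_1y)].
\]

That wide networks are approximately Gaussian was observed by Neal \cite{Neal}. Rates of convergence in function space were obtained, for related models of the weights, by Eldan, Mikulincer and Schramm \cite{EMS} and by Klukowski \cite{Klukowski}; these rates deteriorate as $d$ grows. Cammarota, Marinucci, Salvi and Vigogna \cite{CMSV} then proved a bound in the $d_2$ metric that is uniform in $d$ and asks only that $\sigma$ be square integrable for the Gaussian measure. Their proof applies the Hilbert-space fourth moment theorem of Bourguin and Campese \cite{BC} to the Wiener chaos components of $F$, and estimates the resulting cumulants by counting diagrams.

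\subsection{Purpose and plan of the paper}

Our purpose is to prove the main theorem of \cite{CMSV} by a short, direct argument. Section \ref{sec:results} states the results and explains the idea. Section \ref{sec:comparison} compares the proof with earlier ones and identifies what is borrowed. Section \ref{sec:proof} contains the whole proof. The Appendix, on which the proof does not depend, treats the choice of metric and a companion inequality from \cite{CMSV}.

\paragraph{Notation.}
The sphere carries the uniform probability measure, and $K=L^2(\Sph)$ has inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We identify Hilbert--Schmidt operators on $K$ with their kernels, so that $\|\cdot\|_{\HS}$ is the norm of $L^2(\Sph\times\Sph)$ and $(f\otimes g)(x,y)=f(x)g(y)$. The letter $\xi$ denotes a standard Gaussian variable, and $\|\varphi\|_p:=(\E|\varphi(\xi)|^p)^{1/p}$ for $\varphi:\mathbb{R}\to\mathbb{R}$.

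\section{Main results}\label{sec:results}

We assume throughout that $\sigma$ is Borel and $\|\sigma\|_2<\infty$. Then $F$ and $Z$ are random elements of $K$, with $\E\|F\|^2=\E\|Z\|^2=\|\sigma\|_2^2$. The Hermite polynomials are given by $H_0=1$ and $H_q(t)=tH_{q-1}(t)-H_{q-1}'(t)$. We use their basic properties (see \cite[Chapters 1 and 2]{NP}): the rule $H_q'=qH_{q-1}$, the orthogonality relation
\begin{equation}\label{eq:orth}
\E[H_p(W_1x)H_q(W_1y)]=\delta_{pq}\,q!\,(x\cdot y)^q,\qquad x,y\in\Sph,
\end{equation}
and the expansion
\[
\sigma=\sum_{q=0}^\infty J_q\frac{H_q}{\sqrt{q!}},\qquad \sum_{q=0}^\infty J_q^2=\|\sigma\|_2^2 .
\]

The metric is that of \cite[Section 2.2.4 and (15)]{BC}, which is the one adopted in \cite{CMSV}. Call $h:K\to\mathbb{R}$ a \emph{test function} if it is twice Fr\'echet differentiable, with $\|\nabla h\|\le1$ and $\|\nabla^2h\|_{\HS}\le1$ everywhere. Then
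\[
d_2(X,Y):=\sup_{h\text{ test function}}|\E h(X)-\E h(Y)|.
\]
Requiring in addition that $h$ be bounded can only decrease the distance, so our bounds also hold under that convention.

\begin{theorem}\label{thm:main}
For all integers $n,d\ge1$ and $Q\ge0$,
\begin{equation}\label{eq:main}
d_2(F,Z)\le\frac32\,\|\sigma\|_2\sqrt{\frac{3^Q}{n}}\,\sqrt{\sum_{q=1}^{Q}3^qJ_q^2}\;+\;\sqrt2\,\sqrt{\sum_{q>Q}J_q^2}.
\end{equation}
\end{theorem}

The proof is in Section \ref{sec:proofmain}. If $Q\le\log_3\sqrt n$, then $\sqrt{3^Q/n}\le n^{-1/4}$. Since also $3^q\le q3^q$ for $q\ge1$ and $\sqrt2<3/2$, we obtain the theorem of \cite{CMSV}, with its absolute constant equal to $3/2$.

\begin{corollary}[{\cite[Theorem 1]{CMSV}}]\label{cor:CMSV}
For every integer $0\le Q\le\log_3\sqrt n$,
\begin{equation}\label{eq:CMSV}
d_2(F,Z)\le\frac32\,\|\sigma\|_2\frac{1}{\sqrt[4]{n}}\sqrt{\sum_{q=0}^{Q}J_q^2\,q\,3^q}\;+\;\frac32\sqrt{\sum_{q>Q}J_q^2}.
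\end{equation}
\end{corollary}

When $\sigma$ has a fourth moment, the Hermite expansion can be dispensed with.

\begin{theorem}\label{thm:L4}
If $\|\sigma\|_4<\infty$, then $d_2(F,Z)\le\|\sigma\|_4^2/(2\sqrt n)$.
\end{theorem}

\begin{example}[ReLU]
For $\sigma(t)=\max(t,0)$ we have $\|\sigma\|_4^4=3/2$, so $d_2(F,Z)\le\sqrt{3/(8n)}$ in every dimension. The rate that follows from \eqref{eq:CMSV} is $(\log n)^{-3/4}$.
\end{example}

\begin{example}[tanh/logistic/erf]
These activations satisfy $|\sigma|\le1$, so $d_2(F,Z)\le1/(2\sqrt n)$.
\end{example}

\subsection{Discussion}

Once the inner weights are fixed, $F$ is a Gaussian field with covariance
\begin{equation}\label{eq:Shat}
\widehat S(x,y):=\frac1n\sum_{j=1}^n\sigma(W_jx)\sigma(W_jy).
\end{equation}
Rotating $Z$ into $F$ shows that $d_2(F,Z)\le\frac12\E\|\widehat S-S\|_{\HS}$. The problem is thereby reduced to the variance of a sample mean. We need not treat the chaos components of $F$ separately, and $S$ may be degenerate.

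For a general $\sigma$ this variance can be infinite, so we first truncate the Hermite series. Two further steps give the exact form of \eqref{eq:CMSV}. First, we exchange the tail of $F$ for the independent tail of $Z$. This costs a factor $\sqrt2$, whereas discarding both tails would cost $2$, which exceeds $3/2$. Second, we subtract the constant $J_0^2$ before estimating the variance, because the first sum in \eqref{eq:CMSV} gives no weight to $q=0$.

\section{A comparison with the existing literature}\label{sec:comparison}

The only earlier proof of Corollary \ref{cor:CMSV} that we know of is the original one. Table \ref{tab} shows what replaces each of its steps. We keep its Hermite truncation, which was already used in \cite{EMS}.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{p{0.21\textwidth}p{0.36\textwidth}p{0.31\textwidth}}
 & Cammarota et al.\ \cite{CMSV} & This paper\\ \hline
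Gaussian approximation & Fourth moment theorem of \cite{BC}, based on Stein's method in infinite dimensions & Integration by parts along a rotation\\ \hline
The factor $3^q$ & Diagram formula, Stirling's formula and an optimization & A one-step recursion\\ \hline
Interaction of different degrees & A second diagram count & Cauchy--Schwarz\\ \hline
The tail & $L^2$ bound and spherical harmonics & $L^2$ bound\\ \hline
Degenerate $S$ & Change of Hilbert space & No separate treatment\\ \hline
\end{tabular}
\caption{The ingredients of the two proofs of \eqref{eq:CMSV}.}
\label{tab}
\end{table}

The work closest to ours in method is that of Favaro, Hanin, Marinucci, Nourdin and Peccati \cite{FHMNP}. Like Basteri and Trevisan \cite{BT}, they condition on the hidden layers. They then compare two Gaussian laws by interpolation \cite[Proposition 5.13]{FHMNP}, a technique that goes back to Slepian \cite{Slepian}; for the resulting inequality see also \cite[Corollary 3.3]{BC} and \cite[Proposition 2]{BBCP}. Our Proposition \ref{prop:var}, and with it Theorem \ref{thm:L4}, is their argument written out for one layer. We claim no novelty for that mechanism or for the rate $n^{-1/2}$. Their theorems cover deep networks, but they assume regularity and polynomial growth of $\sigma$ and do not track the dependence on $d$, so they do not contain \eqref{eq:CMSV}. Our contribution is the short passage from this mechanism to \eqref{eq:CMSV} for every square-integrable $\sigma$.

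The inequality in Lemma \ref{lem:hermite} is a classical special case of Nelson's hypercontractivity \cite{Nelson}. We prove it directly, from the one-dimensional form of an identity familiar from proofs of the fourth moment theorem \cite[Chapter 5]{NP}.

Among later results, Vidotto and Zheng \cite{VZ} treat shallow networks through a functional second-order Poincar\'e inequality, which requires two Malliavin derivatives. Wiederhold, Ayday and Ghoshdastidar \cite{WAG} obtain Wasserstein bounds in the supremum norm for polynomial activations, with constants depending on $d$. Finally, it was shown in \cite{BBCP} that $d_2$ does not metrize weak convergence in infinite dimensions. For fixed $d$ this causes no difficulty here, because convergence in $d_2$ together with $\E\|F\|^2=\E\|Z\|^2$ does imply weak convergence \cite[Proposition 2.2]{VZ}. Appendix \ref{app:op} shows that \eqref{eq:CMSV} would be false for the stronger metric in which the Hessian is bounded only in operator norm.

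\section{Proof of the main results}\label{sec:proof}

We first deduce Theorem \ref{thm:main} from Proposition \ref{prop:var} and Lemma \ref{lem:hermite}. These are proved in Sections \ref{sec:var} and \ref{sec:hermite}, both from the formula
\begin{equation}\label{eq:ibp}
\E[\xi\varphi(\xi)]=\E[\varphi'(\xi)],
\end{equation}
which holds when $\varphi$ is a polynomial or has a bounded derivative.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

Split the Hermite series as $\sigma=\sigma_{\le Q}+\sigma_{>Q}$, and write $F=F_{\le Q}+F_{>Q}$ accordingly. By \eqref{eq:orth} these two fields are uncorrelated. We may therefore take $Z=Z_{\le Q}+Z_{>Q}$, where the summands are centred Gaussian fields with the covariances of $F_{\le Q}$ and $F_{>Q}$, independent of each other and of the weights. Test functions are $1$-Lipschitz, and their translates are again test functions. Hence, conditioning on $Z_{>Q}$ in the second term,
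\begin{align}
d_2(F,Z)&\le d_2(F,\,F_{\le Q}+Z_{>Q})+d_2(F_{\le Q}+Z_{>Q},\,Z)\notag\\
&\le\E\|F_{>Q}-Z_{>Q}\|+d_2(F_{\le Q},Z_{\le Q})\notag\\
&\le\Big(2\sum_{q>Q}J_q^2\Big)^{1/2}+d_2(F_{\le Q},Z_{\le Q}).\label{eq:tail}
\end{align}
The last step uses $\E\|F_{>Q}-Z_{>Q}\|^2=\E\|F_{>Q}\|^2+\E\|Z_{>Q}\|^2$.

By Proposition \ref{prop:var}, applied to the polynomial $\sigma_{\le Q}$,
\begin{equation}\label{eq:head}
d_2(F_{\le Q},Z_{\le Q})\le\frac1{2\sqrt n}\sup_{x,y}\sqrt{\Var P_{x,y}},
\end{equation}
where
\[
P_{x,y}:=\sum_{p,q=0}^QJ_pJ_q\frac{H_p(W_1x)}{\sqrt{p!}}\frac{H_q(W_1y)}{\sqrt{q!}}.
\]
The term $p=q=0$ is constant and does not affect the variance. As $W_1x$ and $W_1y$ are standard Gaussian, Cauchy--Schwarz and Lemma \ref{lem:hermite} bound the $L^2$ norm of the term $(p,q)$ by $|J_pJ_q|3^{(p+q)/2}$. We now use the triangle inequality, and then Cauchy--Schwarz twice with $\sum_{p=0}^q3^p\le\frac32\,3^q$:
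\begin{align*}
\sqrt{\Var P_{x,y}}
&\le2\sum_{q=1}^Q|J_q|3^{q/2}\sum_{p=0}^q|J_p|3^{p/2}
\le\sqrt6\,\|\sigma\|_2\sum_{q=1}^Q|J_q|3^{q}\\
&\le3\,\|\sigma\|_2\,3^{Q/2}\Big(\sum_{q=1}^Q3^qJ_q^2\Big)^{1/2}.
\end{align*}
Together with \eqref{eq:tail} and \eqref{eq:head}, this gives \eqref{eq:main}. \qed

\subsection{Bounding $d_2$ by a variance}\label{sec:var}

\begin{proposition}\label{prop:var}
If $\|\sigma\|_4<\infty$, then
\[
d_2(F,Z)\le\frac1{2\sqrt n}\sup_{x,y\in\Sph}\sqrt{\Var\big(\sigma(W_1x)\sigma(W_1y)\big)}.
\]
\end{proposition}

\begin{proof}
Put $f_j(x)=\sigma(W_jx)/\sqrt n$, so that $F=\sum_jV_jf_j$ and the kernel \eqref{eq:Shat} is $\widehat S=\sum_jf_j\otimes f_j$. Diagonalizing $S$, write likewise $Z=\sum_k\xi_kg_k$ and $S=\sum_kg_k\otimes g_k$. Here the $g_k\in K$ are deterministic with $\sum_k\|g_k\|^2<\infty$, and the $\xi_k$ are independent standard Gaussian variables, taken independent of the weights.

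Let $h$ be a test function and $U_\theta=F\sin\theta+Z\cos\theta$. Applying \eqref{eq:ibp} to a single $V_j$ or $\xi_k$, with all other variables fixed, gives
\begin{align*}
\E\big[V_j\langle\nabla h(U_\theta),f_j\rangle\big]&=\sin\theta\;\E\langle\nabla^2h(U_\theta),f_j\otimes f_j\rangle_{\HS},\\
\E\big[\xi_k\langle\nabla h(U_\theta),g_k\rangle\big]&=\cos\theta\;\E\langle\nabla^2h(U_\theta),g_k\otimes g_k\rangle_{\HS}.
\end{align*}
Summing over $j$ and $k$, we get
\begin{align}
\E h(F)-\E h(Z)&=\int_0^{\pi/2}\E\langle\nabla h(U_\theta),F\cos\theta-Z\sin\theta\rangle\,d\theta\notag\\
&=\int_0^{\pi/2}\sin\theta\cos\theta\;\E\langle\nabla^2h(U_\theta),\widehat S-S\rangle_{\HS}\,d\theta.\label{eq:rot}
\end{align}
The interchanges are justified because $\nabla h$ and $\nabla^2h$ are bounded, the series for $Z$ converges in mean square, and the series for $S$ converges in $\|\cdot\|_{\HS}$. Thus $d_2(F,Z)\le\frac12(\E\|\widehat S-S\|_{\HS}^2)^{1/2}$. Finally, $\widehat S(x,y)$ is an average of $n$ i.i.d.\ variables with mean $S(x,y)$, so
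\[
\E\|\widehat S-S\|_{\HS}^2=\frac1n\iint\Var\big(\sigma(W_1x)\sigma(W_1y)\big)\,dx\,dy .
\]
The claim follows because the sphere has mass one.
\end{proof}

\subsection{Bounding $\|H_q\|_4$}\label{sec:hermite}

\begin{lemma}\label{lem:hermite}
For every $q\ge0$ we have $\|H_q\|_4^2\le3^q\,q!$.
\end{lemma}

\begin{proof}
Let $q\ge1$ and evaluate all polynomials at $\xi$. Formula \eqref{eq:ibp} with $\varphi=H_{q-1}H_q^3$, followed by Cauchy--Schwarz, gives
\[
\|H_q\|_4^4=\E\big[(\xi H_{q-1}-H_{q-1}')H_q^3\big]=3q\,\E\big[H_{q-1}^2H_q^2\big]\le3q\,\|H_{q-1}\|_4^2\|H_q\|_4^2 .
\]
So $\|H_q\|_4^2\le3q\|H_{q-1}\|_4^2$, and the claim follows by induction from $H_0=1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:L4}}

By Cauchy--Schwarz, the variance in Proposition \ref{prop:var} is at most $\|\sigma\|_4^4$. \qed

\appendix

\section{Appendix}

\subsection{The norm on the Hessian}\label{app:op}

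The symbol $d_2$ is also used in the literature for the larger distance obtained by replacing $\|\nabla^2h\|_{\HS}\le1$ with $\|\nabla^2h\|_{\op}\le1$; see \cite{BBCP}. Call that distance $\rho$. For $\sigma=H_2/\sqrt2$ and $Q=2$, the right-hand side of \eqref{eq:CMSV} is $O(n^{-1/4})$ uniformly in $d$. The next result therefore shows that \eqref{eq:CMSV} fails for $\rho$, whatever the absolute constant, and even for bounded $h$.

\begin{proposition}
For $\sigma=H_2/\sqrt2$ and every $n$,
\[
\liminf_{d\to\infty}\rho(F,Z)\ge\tfrac12(1-e^{-1/4}).
\]
\end{proposition}

\begin{proof}
For $f\in K$, let $A(f)$ be the symmetric matrix for which $x\mapsto d\,x^{\top}A(f)x$ is the orthogonal projection of $f$ onto the quadratic forms. The identity
\[
\int(x^\top Ax)^2dx=\frac{2\|A\|_{\HS}^2+(\tr A)^2}{d(d+2)}
\]
shows that this linear map satisfies $\|A(f)\|_{\HS}\le\|f\|$ when $d\ge2$. Fix $\varepsilon>0$ and set
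\[
u(f)=\varepsilon^2\tr\big(I-\cos(A(f)/\varepsilon)\big),\qquad h=\tfrac12e^{-u}.
\]
As a function of $A$, $u$ has gradient $\varepsilon\sin(A/\varepsilon)$, so $\|\nabla u\|^2\le2u$ by the inequality $\sin^2\le2(1-\cos)$. Its second derivative in a symmetric direction $B$ is
\[
\operatorname{Re}\int_0^1\tr\big(Be^{irA/\varepsilon}Be^{i(1-r)A/\varepsilon}\big)\,dr,
\]
which has modulus at most $\|B\|_{\HS}^2$. Consequently $\|\nabla h\|\le\frac12\sqrt{2u}\,e^{-u}\le1$ and $\|\nabla^2h\|_{\op}\le\frac12(1+2u)e^{-u}\le1$.

We have $A(F)=(d\sqrt{2n})^{-1}\sum_jV_j(W_j^\top W_j-I)$. With $N=n^{-1/2}\sum_jV_j$, all but at most $n$ of its eigenvalues equal $-N/(d\sqrt2)$. Hence
\[
u(F)\le2n\varepsilon^2+\frac{N^2}{4d}.
\]
On the other hand, $Z$ has covariance $(x\cdot y)^2$, so we may take $A(Z)=G/d$, with $G$ the symmetric part of a $d\times d$ matrix of independent standard Gaussian variables. As $d\to\infty$, we have $\|G/d\|_{\HS}^2\to1/2$ and $\|G/d\|_{\op}\to0$ in probability. Expanding the cosine gives $u(Z)\to1/4$ in probability. Therefore $\liminf_d\rho(F,Z)\ge\frac12(e^{-2n\varepsilon^2}-e^{-1/4})$, and we let $\varepsilon\to0$.
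\end{proof}

\subsection{The companion inequality}

Under an additional smoothness assumption, \cite[Theorem 4]{CMSV} states that, for all $Q$,
\begin{equation}\label{eq:second}
d_2(F,Z)\le\frac{C}{\sqrt n}\sum_{q=0}^QJ_q^2q3^q\Big(\|\sigma\|_2^2+\frac1{\sqrt n}\sum_{p=0}^QJ_p^23^p\Big)+\frac32\sqrt{\sum_{q>Q}J_q^2}.
\end{equation}
Here $C$ can be absolute only if $\sigma$ is normalized. To see this, take $Q=1$ and $\sigma(t)=\varepsilon t$ with $0<\varepsilon\le1$. The right-hand side is $O(\varepsilon^4)$. The left-hand side is at least $\varepsilon^2$ times its positive value at $\varepsilon=1$, since $\varepsilon^2h(\cdot/\varepsilon)$ is a test function whenever $h$ is.

The next bound implies \eqref{eq:second} with $C=\frac52\|\sigma\|_2^{-2}$, without any smoothness assumption. Here, and only here, we use Nelson's inequality \cite{Nelson}, in the form $\|\sum_qc_qH_q/\sqrt{q!}\|_4^2\le\sum_q3^qc_q^2$ for finite real sequences $(c_q)$.

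\begin{proposition}
For every integer $Q\ge0$,
\[
d_2(F,Z)\le\frac{5}{2\sqrt n}\sum_{q=1}^Q3^qJ_q^2+\sqrt2\,\sqrt{\sum_{q>Q}J_q^2}.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:tail} and Nelson's inequality, it suffices to show that $d_2(F,Z)\le5\|\psi\|_4^2/(2\sqrt n)$ when $\sigma=J_0+\psi$ is a polynomial. Mark the objects built from $\psi$ with a superscript. Then $F=J_0N+F^\psi$ with $N=n^{-1/2}\sum_jV_j$, and $Z=J_0\xi+Z^\psi$ with $\xi$, $Z^\psi$ and the weights independent. Setting $m(x)=n^{-1}\sum_j\psi(W_jx)$, we have
\[
\widehat S-S=(\widehat S^\psi-S^\psi)+J_0(1\otimes m+m\otimes1).
\]
As before, the first summand contributes at most $\|\psi\|_4^2/(2\sqrt n)$ to \eqref{eq:rot} in absolute value. By \eqref{eq:ibp} applied to $\xi$, the second contributes
\[
\int_0^{\pi/2}2\sin\theta\;\E\big[\xi\langle\nabla h(U_\theta),m\rangle\big]\,d\theta.
\]
Let $c_\theta\in K$ be the constant function $J_0(N\sin\theta+\xi\cos\theta)$. Since $m$ is centred and independent of $(N,\xi)$, we may replace $\nabla h(U_\theta)$ by $\nabla h(U_\theta)-\nabla h(c_\theta)$. As $\nabla h$ is $1$-Lipschitz, the expectation has modulus at most
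\[
\big(\E\|U_\theta-c_\theta\|^2\big)^{1/2}\big(\E\|\xi m\|^2\big)^{1/2}=\|\psi\|_2^2/\sqrt n .
\]
The second contribution is thus at most $2\|\psi\|_4^2/\sqrt n$ in absolute value, as required.
\end{proof}

\end{document}
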